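# THE EXPONENT NEEDED FOR GLOBAL SADDLE-POINTS IN A CHOICE AMONG CONCAVE TECHNOLOGIES

Claude

*Autonomous unpublished manuscript*

## I. Introduction

**I.1.** Let $f(x)$ be maximized subject to $h_m(x)\le \xi_m$, $m=1,\dots,M$. Here $h_m(x)\ge0$ is the amount of the $m$-th primary commodity used by the plan $x$, and $\xi>0$ is the endowment. Arrow and Hurwicz [1] associate with this problem the modified Lagrangian expression

$$
\phi(x,y)=f(x)+\sum_{m=1}^M y_m\Big[1-\big(h_m(x)/\xi_m\big)^{1+\eta}\Big],\qquad y\ge0. \tag{1}
$$

For $\eta=0$ it is the ordinary Lagrangian. We ask how large $\eta$ must be if (1) is to have a *global* saddle-point at most endowments.

**I.2.** Three kinds of earlier results bear on the question.

A. ([1], Theorem 3.) A regular constrained maximum gives a *local* saddle-point of (1) for all sufficiently large $\eta$. Related power transformations were studied by Li [2] and Xu [3].

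B. Second-order conditions, together with hypotheses such as compactness and uniqueness of the maximum, give a global saddle-point for a sufficiently large parameter. See Rockafellar [4] for the quadratic modification and Li and Sun [5] for powers. Second-order conditions hold for almost all suitable perturbations (Spingarn and Rockafellar [6]). The required parameter depends on the individual problem.

C. For problems with discrete decisions, finite exact parameters are known when the added term is a norm (Bhardwaj, Narayanan and Pathapati [7]; Lefebvre and Schmidt [8]). The modified Lagrangian is then not differentiable.

**I.3. The problem treated here.** Suppose that one of $K\ge2$ concave technologies must be chosen. No exponent works at an endowment where two best technologies tie and have different marginal products. We therefore measure, on a logarithmic scale, the proportion of endowments at which (1) has no global saddle-point.

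We assume that output elasticities are bounded away from zero, and that substitution within each technology is bounded below by a number $\sigma\in[0,\tfrac12]$ in the sense of II.3.2. The value $\sigma=0$ imposes no restriction on substitution. With $L=\log K$, put

$$
\Gamma=\Gamma(M,K,\sigma)=
\begin{cases}
MK, & \sigma M\le 1/K,\\[4pt]
\dfrac1\sigma\min\Big\{M,\ \dfrac{L}{\log\big(eL/(\sigma M)\big)}\Big\}, & 1/K<\sigma M<L,\\[10pt]
\sqrt{ML/\sigma}, & \sigma M\ge L .
\end{cases} \tag{2}
$$

We prove that **the worst-case proportion of failures, over large cubes of log-endowments, is $\min\{1,\Gamma/\eta\}$ up to absolute constant factors.** This holds for all $M,K,\sigma$ as above and all $\eta>0$.

For fixed $\sigma>0$ and $K\le2^M$, the exponent needed is thus of order $\sqrt{M\log K}$. A choice between only two smooth concave technologies can already require order $\sqrt M$. Without a bound on substitution the order is $MK$. When $K$ is unrestricted and $\sigma>0$, we determine the worst-case proportion exactly. We know of no earlier bounds, in either direction, that give this joint dependence on $M$, $K$ and $\sigma$.

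**I.4. Sources of the methods.** Inequality (8) below, and hence Theorem 3(a), adapts the Alexandrov–Bakelman–Pucci contact-set argument in the sliding form used by Savin [9]. By itself it gives the order $M/\sigma$, whatever the value of $K$. To obtain the dependence on $K$ we also use, for each technology separately, the familiar fact that the mean of a Jacobian is controlled by the behavior of the map at the boundary (cf. Ball [10]). The examples use random centers, as in Rogers [11], and the regularization of Lasry and Lions [12].

## II. Bounds for the Exponent

**II.1.** There are three theorems. Theorem 1 shows that an exponent of order $\Gamma$ suffices. Theorem 2 shows that it is necessary. Theorem 3 treats unrestricted $K$. One auxiliary function is constructed in the Appendix.

### II.2. Notation

(N.1) $p=1+\eta$, where $\eta>0$. If $\sigma>0$, then $\gamma=1/\sigma-1$, so that $\gamma\ge1$ and $\gamma\ge1/(2\sigma)$.

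(N.2) Logarithms and exponentials of vectors are taken componentwise. $\mathbf 1$ is the vector of ones. $|\cdot|$ denotes Euclidean length or Lebesgue measure, and $|\cdot|_\infty$ the maximum norm. Inequalities between symmetric matrices refer to their quadratic forms.

(N.3) Plans $x$ range over an arbitrary set, and $V(\xi)=\max\{f(x)\mid h(x)\le\xi\}$. This maximum is assumed attained and positive for all $\xi>0$.

(N.4) $s=\log\xi$, $U(s)=V(e^s)$, and $u=\log U$. The same convention relates $V_k,U_k,u_k$.

(N.5) $Q$ is a cube in $s$-space, with edges parallel to the axes and of length $R$. $F(Q)$ is the proportion of $s\in Q$ for which (1), with $\xi=e^s$, has no global saddle-point.

(N.6) $c$ denotes a positive absolute constant, not necessarily the same at each occurrence.

*Note.* Always $\Gamma\ge1$. In the middle case of (2) this follows from $\log(eL/(\sigma M))<1+\log L+L\le2L$.

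### II.3.1. A Reformulation

Call $\xi$ *supported* if there is a $y\ge0$ such that

$$
V(z)\le V(\xi)+\sum_m y_m\big[(z_m/\xi_m)^p-1\big]\quad\text{for all }z>0. \tag{3}
$$

**Lemma 1.** *The expression (1) has a global saddle-point if and only if $\xi$ is supported.*

*Proof.* Suppose (3) holds, and let $\bar x$ be optimal at $\xi$. Letting $z$ decrease to $h(x)$ in (3), we obtain $\phi(x,y)\le f(\bar x)$ for every $x$. Also $f(\bar x)\le\phi(\bar x,y')$ for all $y'\ge0$. Hence $(\bar x,y)$ is a saddle-point.

Conversely, if $(\bar x,y)$ is a saddle-point, minimality in $y$ shows that $\bar x$ is feasible and $\phi(\bar x,y)=f(\bar x)$. Thus $\phi(x,y)\le V(\xi)$ for all $x$. Taking $x$ optimal at $z$ gives (3). ∎

*Note.* The choice $z=\xi/2$ in (3) gives $\sum y_m\le2V(\xi)$. Hence the supported set is closed when $V$ is continuous. If a differentiable function $V_k\le V$ equals $V$ at $\xi$, then (3) forces

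$$
p\,y_m=\xi_m\,\partial_mV_k(\xi). \tag{4}
$$

### II.3.2. Definition of an Admissible Problem

A problem is *admissible of type $(M,K,\sigma)$* if $V=\max(V_1,\dots,V_K)$, where the $V_k$ are positive functions of $\xi>0$ satisfying three conditions.

**A. Concavity.** Each $V_k$ is concave.

**B. Positive elasticities.** There are numbers $0<\alpha_-\le\alpha_+$ such that, as functions of each $\xi_m$, the ratio $V_k/\xi_m^{\alpha_-}$ is non-decreasing and $V_k/\xi_m^{\alpha_+}$ is non-increasing. We write $\Delta=\log(\alpha_+/\alpha_-)$.

**C. Substitution.** If $\sigma>0$, each $V_k$ is a convex function of $(\xi_1^{-\gamma},\dots,\xi_M^{-\gamma})$.

An example is
$$
V_k=\Big(\sum_m\xi_m^{-\gamma}\Big)^{-d/\gamma}\prod_m\xi_m^a,\qquad a,d>0,\quad d+Ma\le1.
$$
Its first factor has constant elasticity of substitution $\sigma$.

For smooth $V_k$, the chain rule shows that C and A are respectively the left and right inequalities in

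$$
-\gamma\operatorname{diag}(\nabla U_k)\le D^2U_k\le\operatorname{diag}(\nabla U_k). \tag{5}
$$

Consider the matrix of elasticities of the marginal products, with sign reversed:

$$
A_k(s)=-\frac{\partial\log\nabla V_k(e^s)}{\partial s}=I-\operatorname{diag}(\nabla U_k)^{-1}D^2U_k .
$$

It is similar to a symmetric matrix. By (5) its eigenvalues are non-negative, and they are at most $1/\sigma$ when $\sigma>0$.

Concavity and positivity give $V_k(\lambda\xi)\le\lambda V_k(\xi)$ for $\lambda\ge1$. Therefore $u_k$ and $u$ are non-decreasing and have Lipschitz constant at most $1$ in the maximum norm.

### II.3.3. Theorem 1

*Let $M\ge1$, $K\ge2$, $0\le\sigma\le\frac12$ and $\eta>0$. For every admissible problem of type $(M,K,\sigma)$ and every cube of side $R\ge\Delta$,*

$$
F(Q)\le\frac{16}{\eta}\Big(\Gamma+\frac{M\Delta}{R}\Big). \tag{6}
$$

*Note.* The second term disappears as the cube grows. Neither differentiability nor uniqueness of the maximum is assumed.

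### II.3.4. Proof of Theorem 1

**A. Reduction to smooth technologies.** Convolve each $U_k$ with a smooth probability density supported in $|s|_\infty\le1/n$. This averages rescaled copies of $V_k$. It therefore preserves the three conditions with the same constants, and it changes $u$ by at most $1/n$.

The multipliers in (3) are bounded. Hence an endowment that is supported for infinitely many of the smoothed functions is supported for $V$. By Fatou's lemma, a lower bound on the measure of the supported part of $Q$ passes to the limit. We may thus assume the $V_k$ smooth.

**B. Two volume estimates.** Put $\beta=\Delta/R$ and $J_k(t)=\det(I+tA_k)$. Let $E$ be the supported part of $Q$. Partition it into sets $E_k$ according to the least index with $U_k=U$. We claim that

$$
\frac1{|Q|}\int_QJ_k(t)\,ds\le(1+t)^M(1+t\beta)^M\qquad\text{for every }t>0, \tag{7}
$$

$$
\frac1{|Q|}\sum_k\int_{E_k}J_k(t)\,ds\ge(1+t)^{M-1}(1-t\beta)_+^M\qquad\text{for }t=1/\eta. \tag{8}
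$$

These two estimates do not require $\beta\le1$.

Let $\alpha_0=\sqrt{\alpha_-\alpha_+}$, and define

$$
T_k(s)=s-t\log\big(\nabla V_k(e^s)/\alpha_0\big),\qquad \Psi_k(s)=(1+t)s-t\,u_k(s)\mathbf 1 .
$$

Define $\Psi$ in the same way with $u$ in place of $u_k$. The Jacobian of $T_k$ is $J_k(t)$. Since $T_k=\Psi_k-t\log(\nabla u_k/\alpha_0)$, condition B gives

$$
|T_k-\Psi_k|_\infty\le t\Delta/2. \tag{9}
$$

The Lipschitz maps $\Psi_k$ and $\Psi$ do not decrease distances in the maximum norm, and they are onto by the contraction principle. The Jacobian of $\Psi$ is almost everywhere
$$
(1+t)^{M-1}\Big(1+t-t\sum_m\partial_mu\Big),
$$
which lies between $(1+t)^{M-1}$ and $(1+t)^M$. The same is true of $\Psi_k$.

*Proof of (7).* The equation $T_k(s)=w$ says that $e^s$ is a stationary point of $V_k-C_w$, where

$$
C_w(z)=\frac{\alpha_0}{1+1/t}\sum_me^{-w_m/t}z_m^{1+1/t}.
$$

Since $V_k-C_w$ is strictly concave, $T_k$ is one-to-one. By (9), $T_k(Q)\subset\Psi_k(Q^+)$, where $Q^+$ is the concentric cube of side $R+t\Delta$. Comparing volumes gives (7).

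*Proof of (8).* Now $1+1/t=p$. We may suppose $t\beta<1$. Let $Q^-$ be the concentric cube of side $R-t\Delta$. Take $s'\in Q^-$ and put $w=\Psi(s')$.

The function $V-C_w$ is positive at $\lambda\mathbf 1$ for small $\lambda$, since $V(\lambda\mathbf1)\ge\lambda V(\mathbf1)$. It tends to $-\infty$ as $|z|\to\infty$, since $V$ grows at most linearly. By condition B, $V$ tends to zero at the boundary of the orthant, uniformly on bounded sets. Hence $V-C_w$ attains its maximum at some $\xi=e^s>0$, and this $\xi$ is supported.

If $V_k(\xi)=V(\xi)$, then $\xi$ also maximizes $V_k-C_w$. Thus $T_k(s)=w$ and $\Psi_k(s)=\Psi(s)$. By (9),

$$
|s-s'|_\infty\le|\Psi(s)-\Psi(s')|_\infty\le t\Delta/2,
$$

so that $s\in E$. Therefore $\Psi(Q^-)\subset\bigcup_kT_k(E_k)$, which gives (8).

**C. Comparison of the estimates.** Put $t=1/\eta$ and $g=|E|/|Q|=1-F(Q)$. We have $\beta\le1$. We may assume $t(\Gamma+M\beta)\le1/16$, since otherwise (6) is trivial. In particular $(1-t\beta)^M\ge e^{-2Mt\beta}$.

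*First case: $\sigma M\le1/K$.* Since $J_k(t)\ge1$,

$$
\sum_k\int_{E_k}J_k(t)\le|E|+\sum_k\int_Q\big(J_k(t)-1\big).
$$

By (7) and (8), $1-Mt\beta\le g+K(e^{2Mt}-1)$. Here $2Mt\le1$, so $F(Q)\le t(4MK+M\beta)$.

*Second case: $1/K<\sigma M<L$ and $\Gamma=M/\sigma$.* We have $J_k(t)\le(1+t/\sigma)^M\le e^{t\Gamma}$. Then (8) gives $F(Q)\le t(\Gamma+2M\beta)$.

*Third case: all remaining values.* Put $\lambda=\sqrt{L/(\sigma M)}\le1$ if $\sigma M\ge L$, and $\lambda=\log(eL/(\sigma M))$ otherwise. In both cases

$$
\sigma\lambda=L/\Gamma,\qquad X:=\sigma M(e^\lambda-1-\lambda)\le3L.
$$

Let $r=\sigma\lambda/t=L/(t\Gamma)\ge2$ and $\tau=\sigma(e^\lambda-1)$, so that $M(\tau-rt)=X$. For $0\le\mu\le1/\sigma$, convexity gives

$$
(1+t\mu)^r\le e^{\lambda\sigma\mu}\le1+\tau\mu .
$$

Hence $J_k(t)^r\le J_k(\tau)$. Apply Hölder's inequality to (8), and then (7) with $\tau$ in place of $t$:

$$
(1+t)^{M-1}e^{-2Mt\beta}\le g^{1-1/r}\Big[K(1+\tau)^Me^{M\tau\beta}\Big]^{1/r}.
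$$

Since $(1+t)^r\ge1+rt$ and $\tau\ge rt$, we have $\log(1+\tau)-r\log(1+t)\le\tau-rt$. Taking logarithms therefore yields

$$
\begin{aligned}
(r-1)\log(1/g)&\le L+X+rt+M\beta(\tau+2rt)\\
&\le7L+rt(1+3M\beta)=rt(7\Gamma+1+3M\beta).
\end{aligned}
$$

Now $F(Q)\le\log(1/g)$, $r/(r-1)\le2$ and $\Gamma\ge1$. This proves (6). ∎

### II.3.5. Theorem 2

*There is an absolute constant $c>0$ with the following property. Let $M\ge1$, $K\ge2$, $0\le\sigma\le\frac12$, $\eta>0$ and $\Delta_0>0$. There is an admissible problem of type $(M,K,\sigma)$, with smooth $V_k$ and $\Delta\le\Delta_0$, such that*

$$
F(Q)\ge c\min\{1,\Gamma/\eta\} \tag{10}
$$

*for every cube of side at least $1$.*

### II.3.6. Proof of Theorem 2

The technologies will be small periodic perturbations of one Cobb–Douglas function. Part A reduces the problem to a property of the perturbations. Part B gives two constructions, and Part C combines them. In A and B, $\gamma$ is any number $\ge1$. Probabilities and means of periodic functions refer to a uniformly distributed point of a period cube.

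**A. Contested points.** A *$\gamma$-family* is a finite set of smooth functions $\chi_i$ on a Euclidean space, with a common period in every coordinate, such that

$$
-\gamma I\le D^2\chi_i\le I .
$$

Put $\chi=\max_i\chi_i$ and $W=16p+4\gamma$. A point $\theta$ is *contested* if there are indices $i,j$ with $\chi_i(\theta)=\chi(\theta)$ and

$$
\chi_i(\theta)-\chi_j(\theta)<|\nabla\chi_i(\theta)-\nabla\chi_j(\theta)|^2/W. \tag{11}
$$

**Lemma 2.** *Suppose a $\gamma$-family on $\mathbb R^M$ has at most $K$ members, and its contested points have probability $\pi$. Then there is an admissible problem of type $(M,K,1/(1+\gamma))$, with smooth $V_k$ and arbitrarily small $\Delta$, for which $F(Q)\ge\pi/2$ on every cube of side at least $1$.*

*Proof.* For small $\varepsilon>0$ define $V_i(e^s)=e^{u_i(s)}$ by

$$
u_i(s)=\frac1{2M}\sum_ms_m+\frac{\varepsilon^2}{6M}\,\chi_i(s/\varepsilon).
$$

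The components of $\alpha=\nabla u_i$ converge uniformly to $1/(2M)$ as $\varepsilon\to0$. Thus condition B holds with $\Delta$ as small as desired, and we may assume $0.45/M\le\alpha_m\le0.55/M$. We have

$$
\frac{D^2U_i}{U_i}=\frac{D^2\chi_i}{6M}+\alpha\alpha^{\mathsf T},\qquad 0\le\alpha\alpha^{\mathsf T}\le0.55\operatorname{diag}\alpha,\qquad \frac{I}{6M}\le0.4\operatorname{diag}\alpha .
$$

Hence (5) holds. Let the plans be pairs $(i,z)$ with $z>0$, and put $f(i,z)=V_i(z)$, $h(i,z)=z$. After repeating technologies if necessary, this is an admissible problem.

Let $\theta$ be contested, and put $v=2(\nabla\chi_j(\theta)-\nabla\chi_i(\theta))/W$. Taylor's theorem and (11) give

$$
\begin{aligned}
\chi(\theta+v)+\chi(\theta-v)-2\chi(\theta)&\ge\chi_j(\theta+v)+\chi_i(\theta-v)-2\chi_i(\theta)\\
&>\Big(-\frac W4+\frac W2-\gamma\Big)|v|^2=4p|v|^2 .
\end{aligned}
$$

Put $s=\varepsilon\theta$ and $\delta=\varepsilon v$. Since $e^x-1\ge x$, it follows that

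$$
\frac{U(s+\delta)+U(s-\delta)-2U(s)}{U(s)}>\frac{2p|\delta|^2}{3M}. \tag{12}
$$

For small $\varepsilon$ we have $p|\delta|_\infty\le1$, uniformly in $\theta$. Also $2\cosh x-2\le1.1x^2$ for $|x|\le1$. If $e^s$ were supported, (3) and (4) would therefore bound the left member of (12) by

$$
\sum_m\frac{\alpha_m}{p}\big(2\cosh(p\delta_m)-2\big)\le\frac{0.605\,p|\delta|^2}{M},
$$

a contradiction. Thus the unsupported set contains a periodic set of density $\pi$ whose period tends to zero with $\varepsilon$. For small $\varepsilon$, whole period cubes fill at least half of any cube of side at least $1$. ∎

**B. Two families.** The Appendix constructs, for every integer $b\ge1$, a smooth periodic function $\rho$ on $\mathbb R^b$ with

$$
-8bI\le D^2\rho\le2I,\quad |\nabla\rho|^2\le b,\quad \mathbb E|\nabla\rho|^2\ge\frac b{100},\quad \mathbb E\rho=0,\quad\mathbb E\rho^2\le2. \tag{13}
$$

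The useful feature is that the mean squared slope grows with $b$, while the variance and the upper curvature bound do not.

Let $\rho_j$ be the sum of $j$ copies of $\rho$ in disjoint sets of variables. It has the same Hessian bounds. Since $|\nabla\rho_j|^2\le jb$ and its mean is at least $jb/100$, it is at least $jb/200$ with probability at least $1/200$. By Chebyshev's inequality, $|\rho_j|>30\sqrt j$ has probability at most $1/450$. Hence

$$
\Pr\Big\{|\rho_j|\le30\sqrt j,\ \ |\nabla\rho_j|^2\ge\frac{jb}{200}\Big\}\ge\frac1{400}. \tag{14}
$$

**Lemma 3.** *Let $D\ge1$ and $k\ge2$ be integers.*

*(a) If $D\ge\gamma/3$, there is a $\gamma$-family of two functions on $\mathbb R^D$ whose contested points have probability at least $c\min\{1,\sqrt{\gamma D}/W\}$.*

*(b) If $Dk\ge\gamma/2$, there is a $\gamma$-family of at most $k$ functions on $\mathbb R^D$ whose contested points have probability at least $c\gamma/W$.*

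*Proof.* In both parts let $b=\min\{D,\lceil\gamma\rceil\}\le2\gamma$ and $\kappa=1/17$.

(a) Put $j=\lfloor D/b\rfloor$. Take $\chi_1=\kappa\rho_j$ and $\chi_2=\kappa\zeta$, where the constant $\zeta$ is drawn uniformly from $[-30\sqrt j,30\sqrt j]$. By (13) this is a $\gamma$-family.

A point of the event in (14) is contested if $|\rho_j-\zeta|<\omega$, where $\omega=\kappa jb/(200W)$. For each such point, this happens with probability at least $\min\{1,\omega/(60\sqrt j)\}$. Moreover $b\sqrt j\ge\sqrt{bD/2}\ge\sqrt{\gamma D/6}$. By Fubini's theorem, some value of $\zeta$ gives the assertion.

(b) Put $k'=\max\{2,\lceil\gamma/(2b)\rceil\}$. Then $k'\le k$ and $\gamma/4\le b(k'-1)\le4\gamma$. Let $\ell=60/(k'-1)$, and draw $\zeta$ uniformly from $[0,\ell]$. For $i=1,\dots,k'$ define

$$
a_i=-30+\big(i-\tfrac32\big)\ell+\zeta,\qquad \psi_i(x)=\tfrac12\Big(x-\sqrt{\ell^2+(x-a_i)^2}\Big),\qquad\chi_i=\kappa\,\psi_i(\rho).
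$$

We have $0<\psi_i'<1$ and $-1/(2\ell)\le\psi_i''<0$. Hence

$$
-\kappa\Big(8b+\frac b{2\ell}\Big)I\le D^2\chi_i\le2\kappa I .
$$

Since $8b+b/(2\ell)\le16\gamma+\gamma/30$, this is a $\gamma$-family.

The largest $\psi_i(x)$ is the one whose $a_i$ is nearest to $x$. Let $x_i=(a_i+a_{i+1})/2$ for $i<k'$. If $|x-x_i|\le\ell/4$, one of $\psi_i(x),\psi_{i+1}(x)$ is largest, and

$$
|\psi_{i+1}(x)-\psi_i(x)|\le|x-x_i|,\qquad\psi_{i+1}'(x)-\psi_i'(x)\ge\frac1{2\sqrt5}>\frac15 .
$$

The second inequality holds because $x$ lies between $a_i$ and $a_{i+1}$, at distance at least $\ell/2$ from one of them.

Consequently a point of the event in (14), with $j=1$, is contested whenever $|\rho-x_i|<\omega$ for some $i$, where

$$
\omega=\frac{\kappa b}{5000\,W}\le\frac\ell4 .
$$

As $\zeta$ varies, the points $x_i$ sweep the interval $[-30,30]$ once. The events $|\rho-x_i|<\omega$ are disjoint. For each point under consideration their total probability is therefore at least $\omega/\ell\ge c\gamma/W$. Fubini's theorem again supplies $\zeta$. ∎

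**C. Combination of blocks.** Suppose a $\gamma$-family on $\mathbb R^D$ has at most $k$ members and contested probability $\pi_0$. Let $nD\le M$ and $k^n\le K$. On $n$ disjoint blocks of coordinates form all sums

$$
\chi_{i_1}(\theta^{1})+\dots+\chi_{i_n}(\theta^{n}).
$$

They form a $\gamma$-family on $\mathbb R^M$ with at most $K$ members. A point is contested as soon as one of its blocks is. Hence

$$
\pi\ge1-(1-\pi_0)^n\ge\tfrac12\min\{1,n\pi_0\}.
$$

In each case below we obtain

$$
\pi_0\ge c\min\{1,P/W\},\qquad P\ge\gamma/2,\qquad nP\ge\Gamma/4. \tag{15}
$$

This is sufficient. Since $W\le20\max\{p,\gamma\}$, (15) gives $\pi_0\ge c\min\{1,P/p\}$, and so $\pi\ge c\min\{1,\Gamma/p\}$. Since $\Gamma\ge1$, we have $\Gamma/p\ge\frac12\min\{1,\Gamma/\eta\}$. Lemma 2 then gives (10).

*First case: $\sigma M\le1/K$.* By (5), a smooth problem admissible for a larger $\sigma$ is admissible for a smaller one. We may therefore replace $\sigma$ by $1/(MK)$, so that $\gamma=MK-1$. Apply Lemma 3(b) with $n=1$, $D=M$, $k=K$. Then (15) holds with $P=\gamma$.

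*Second case: $1/K<\sigma M<L$.* Let $\lambda=\log(eL/(\sigma M))>1$, and put

$$
n=\min\{M,\max(1,\lfloor L/\lambda\rfloor)\},\qquad k=\lfloor K^{1/n}\rfloor,\qquad D=\lfloor M/n\rfloor .
$$

We have $k\ge2$ and $Mk\ge n/\sigma$. For $n=1$ this follows from the hypothesis of the case. For $n\ge2$ it follows from $K^{1/n}\ge e^\lambda>e$, which gives
$$
k\ge e^\lambda/2\ge L/(\sigma M)\ge n/(\sigma M).
$$
Hence $Dk\ge\gamma/2$, and Lemma 3(b) applies. With $P=\gamma$ we have $nP\ge n/(2\sigma)\ge\Gamma/4$.

*Third case: $\sigma M\ge L$.* Put $n=\lfloor\log_2K\rfloor$, $k=2$, $D=\lfloor M/n\rfloor$. Then $L/2\le n\le\frac32\sigma M<M$ and $D\ge M/(2n)\ge\gamma/3$. Lemma 3(a) applies with $P=\sqrt{\gamma D}\ge\gamma/2$, and

$$
nP\ge\sqrt{\gamma nM/2}\ge\sqrt{ML/(8\sigma)}\ge\Gamma/4 .
$$

This completes the proof of Theorem 2. ∎

*Note.* In [1] each commodity may have its own exponent $\eta_m$. Lemma 1 and the argument following (12) remain valid with $1+\eta_m$ in the $m$-th term, provided $0\le\eta_m\le\eta$. The examples therefore exclude all such vectors of exponents, even if these are chosen after the endowment is known.

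### II.3.7. Theorem 3

*Let $M\ge1$, $0<\sigma\le\frac12$, $\eta>0$, and*

$$
\Pi=\frac{\eta(1+\eta)^{M-1}}{(\eta+1/\sigma)^M}.
$$

*(a) For every $K$, every admissible problem of type $(M,K,\sigma)$ and every cube,*
$$
1-F(Q)\ge\Pi\,\big(1-\Delta/(\eta R)\big)_+^M.
$$

*(b) For every $\epsilon_0>0$ there are a $K$ and an admissible problem of type $(M,K,\sigma)$, with $\Delta\le\epsilon_0$, such that $1-F(Q)\le\Pi+\epsilon_0$ on every cube of side at least $1$.*

*Proof.* Part (a) follows from (8), the bound $J_k(t)\le(1+t/\sigma)^M$, and the reduction II.3.4.A.

For (b), fix $0<d<1$ and $0<\gamma'<\gamma$. Take an orthonormal basis $v_1,\dots,v_M$ with $v_1=\mathbf 1/\sqrt M$. Put $q_1=\gamma'+d$, and $q_j=\gamma'$ for $j>1$.

Choose a smooth even function $G$ of period $1$, non-increasing on $[0,\frac12]$ and equal to $-x^2/2$ near $0$, with $-1\le G''\le\sigma(1-d)/2$. It suffices to prescribe $G''$ within these bounds, even, equal to $-1$ near $0$, non-decreasing on $[0,\frac12]$ and of mean zero. For a sufficiently large integer $k$ and $\ell=1/k$,

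$$
\max_{1\le i\le k}G(x-i\ell)=-\tfrac12\operatorname{dist}(x,\ell\mathbb Z)^2 .
$$

Define $K=k^M$ technologies by

$$
u_{i_1\dots i_M}(s)=\frac dM\Big[\sum_ms_m+\varepsilon^2\sum_jq_j\,G\big(v_j\cdot s/\varepsilon-i_j\ell\big)\Big].
$$

Their elasticities are $\alpha_m=d/M+O(\varepsilon)$, and

$$
\frac Md\,\frac{D^2U_i}{U_i}=d\,v_1v_1^{\mathsf T}+\sum_jq_jG''\,v_jv_j^{\mathsf T}+O(\varepsilon).
$$

Here and below the error terms are uniform in $s$. The leading matrix has eigenvalues in $[-\gamma',(1+d)/2]$. Hence (5) holds for small $\varepsilon$, and we obtain an admissible problem as in Lemma 2.

Let $e^s$ be supported, and let $\alpha$ belong to a best technology there. Fix $j$. Let $x\in[-\ell/2,\ell/2]$ be the difference between $v_j\cdot s/\varepsilon$ and the corresponding nearest point of $\ell\mathbb Z$. By symmetry suppose $x\ge0$. For $\delta=\varepsilon\tau v_j$ with $\tau$ bounded, (3) and (4) give

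$$
\frac{U(s+\delta)}{U(s)}-1-\alpha\cdot\delta\le\frac{d\varepsilon^2}{M}\,\frac{p\tau^2}2+O(\varepsilon^3).
$$

On the other hand, use of the next point of $\ell\mathbb Z$ gives

$$
u(s+\delta)-u(s)-\alpha\cdot\delta\ge\frac{d\varepsilon^2}M\,q_j\Big[\ell(x+\tau)-\frac{\ell^2}2-\frac{\tau^2}2\Big].
$$

Passing from $u$ to $U$ adds $\frac12(\alpha\cdot\delta)^2+O(\varepsilon^3)$. Up to $O(\varepsilon^3)$, this is $d^2\varepsilon^2\tau^2/(2M)$ for $j=1$ and zero otherwise. Therefore, for every $j$,

$$
q_j\Big[\ell(x+\tau)-\frac{\ell^2}2\Big]\le\frac{(p+\gamma')\tau^2}2+O(\varepsilon).
$$

The choice $\tau=q_j\ell/(p+\gamma')$ yields
$$
|x|\le\frac\ell2\Big(1-\frac{q_j}{p+\gamma'}\Big)+O(\varepsilon).
$$
The supported set thus lies in a periodic set, with cells of diameter $O(\varepsilon)$, whose density is

$$
\prod_j\Big(1-\frac{q_j}{p+\gamma'}\Big)+O(\varepsilon)=\frac{(p-d)p^{M-1}}{(p+\gamma')^M}+O(\varepsilon).
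$$

Take $d$ near $1$ and $\gamma'$ near $\gamma$, and then $\varepsilon$ small. ∎

## III. Game-Theoretical and Economic Interpretation

**III.1. Game interpretation.** Consider the zero-sum game with payoff (1), in which the maximizing player may choose any plan, including a change of technology. It has optimal pure strategies exactly at the supported endowments. The unit price of a commodity in this game has elasticity $\eta$ with respect to the quantity bought. Thus $\Gamma$ is the order of the departure from constant prices that is needed, in the worst admissible case, to solve the game at most endowments.

**III.2. Several managers.** Let each of $N$ managers choose between two production functions satisfying II.3.2 with common constants, and let their outputs be added. For each of the $K=2^N$ joint choices, the best total output $V_k$ is concave. It is also a maximum, over the managers' shares of the commodities, of sums of rescaled production functions. Conditions B and C are preserved by these operations.

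Theorem 1 therefore applies. If $N\le\sigma M$, an elasticity of order $\sqrt{MN/\sigma}$ suffices at most endowments of a large cube. For $\sigma=0$ the bound is $M2^N$. Theorem 2 shows that both orders are attained by problems with $2^N$ alternatives. Its examples are single plants, however, and we do not claim that the orders are attained by additive economies.

**III.3. Scope of the results.** The theorems concern exact saddle-points. The examples are small perturbations of a concave problem, so they do not show that approximate saddle-points require a large exponent. Condition B excludes free goods; its role resembles that of the second regularity condition of [1]. The absolute constants in Theorems 1 and 2 have not been optimized.

## Appendix

We construct the function $\rho$ of (13).

Put $r=\sqrt b$, and work on the torus $\mathbb R^b/(4r\mathbb Z)^b$. A ball of radius $r$ has probability $\nu\le2^{-b}$. Let $N=\lfloor1/(2\nu)\rfloor$, so that $\frac14\le N\nu\le\frac12$. Choose $N$ points of the torus, and let $Z\subset\mathbb R^b$ be their periodic extension. With $B=8b$, define

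$$
\rho_0(z)=\tfrac12\min\{r^2,\operatorname{dist}(z,Z)^2\},\qquad\tilde\rho(\theta)=\max_z\Big\{\rho_0(z)-\frac B2|\theta-z|^2\Big\}.
$$

**(a) Curvature.** The function $\tilde\rho+B|\theta|^2/2$ is convex, being a supremum of affine functions. The function $H(z)=\rho_0(z)-|z|^2/2$ is concave, being a minimum of concave functions. Completing the square gives

$$
\tilde\rho(\theta)-\frac{B|\theta|^2}{2(B-1)}=\max_z\Big\{H(z)-\frac{B-1}2\Big|z-\frac{B\theta}{B-1}\Big|^2\Big\}.
$$

The expression in braces is jointly concave in $(z,\theta)$, so the left member is concave. Thus $\tilde\rho$ has a Lipschitz gradient, and $-8bI\le D^2\tilde\rho\le2I$ almost everywhere.

Since $\rho_0$ has Lipschitz constant at most $r$, so does $\tilde\rho$. For the same reason $0\le\tilde\rho-\rho_0\le r^2/(2B)=1/16$, and every maximizing $z$ satisfies $|z-\theta|\le r/B$. For such a $z$ we have $\nabla\tilde\rho(\theta)=B(z-\theta)$.

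**(b) Variance.** For $0\le x<b/2$, and for every choice of the points,

$$
\Pr\{b/2-\rho_0>x\}\le N\nu\,(1-2x/b)^{b/2}\le\tfrac12e^{-x}.
$$

Hence $\mathbb E(b/2-\rho_0)^2\le1$. The variance of $\tilde\rho$ is therefore at most $(17/16)^2<2$.

**(c) Slope.** Call $\theta$ *simple* if some $z_0\in Z$ satisfies $r/2\le|\theta-z_0|<r(1-1/B)$, while all other points of $Z$ are farther from $\theta$ than $r(1+1/B)$.

If $\theta$ is simple, then $\rho_0(z)=|z-z_0|^2/2$ in a neighborhood of the ball $|z-\theta|\le r/B$. The maximizing $z$ then satisfies $z-z_0=B(z-\theta)$, whence

$$
|\nabla\tilde\rho(\theta)|=\frac B{B-1}\,|\theta-z_0|\ge\frac r2 .
$$

Draw the $N$ points independently and uniformly. A given $\theta$ is simple with probability

$$
N\nu\big[(1-1/B)^b-2^{-b}\big]\big[1-\nu(1+1/B)^b\big]^{N-1}\ge\frac14\cdot\frac38\Big(1-\frac{e^{1/8}}2\Big)>\frac1{25}.
$$

For some choice of the points, the simple $\theta$ therefore have probability greater than $1/25$. For that choice, $\mathbb E|\nabla\tilde\rho|^2>b/100$.

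Finally, convolve $\tilde\rho$ with a smooth probability density of small support, and subtract the mean. This preserves the bounds on the Hessian, the gradient and the variance. The gradients converge uniformly as the support shrinks, so the last strict inequality is preserved as well. This proves (13). ∎
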